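\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\coker}{coker}

\begin{document}
\title[Wavelet bases up to deformation]
{Wavelet bases up to deformation, the $K$-theory of a dilation, and
approximation by compactly supported wavelets}
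\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C40; Secondary 46L80, 55R50}

\begin{abstract}
We classify, up to continuous deformation, the orthonormal wavelet bases of
$L^2(\R^n)$ with rapidly decaying generators, for every integer dilation
matrix $A$ and every number of generators. The classes correspond exactly to
homotopy classes of filter banks over vector bundles on $\T^n$, and in a
stable range to the elements of $K_1$ of the Cuntz--Pimsner algebra of $A$.
For $|\det A|-1$ generators, Schwartz wavelets have the same classification.
We then determine which wavelet bases are limits of compactly supported ones.
For $|\det A|-1$ generators, all of them are such limits if and only if $n=1$,
or $n=2$ and $\det A<0$.
\end{abstract}
\maketitle

Packer and Rieffel \cite{PR1} showed that the existence of continuous
high-pass filters for a given low-pass filter is a question about vector
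bundles over the torus. In \cite{PR2} they built multiresolution analyses on
non-trivial bundles. Their work raises a broader question. What are
\emph{all} the topological invariants of a well-localized wavelet basis, and
what do they obstruct? We answer the first part of this question, and show
that the invariants decide whether a basis can be approximated by compactly
supported ones.

Some decay must be retained during a deformation if there are to be any
invariants. In the $L^2$ norm, the dyadic wavelets on the line that come from a
multiresolution analysis form a path-connected set \cite{Wu}; see \cite{BR2}
for a survey. With decay, the closest earlier results concern dilation by $2$
on the line. Bonami, Durand and Weiss \cite{BDW} proved that the smooth
low-pass filters of scaling functions form a connected set. Garrig\'os
\cite{Ga} proved that localized wavelets are classified up to deformation by
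one integer, the homotopy degree. Also in one variable, Lawton \cite{La}
approximated filters by finite ones while keeping prescribed zeros. In several
variables, Auscher \cite{Au} and Lemari\'e-Rieusset \cite{Le} attached a
bundle to a regular wavelet basis. We know of no previous classification in
dimension greater than one.

Let $A$ be an $n\times n$ integer dilation matrix and $q=|\det A|$. In the
first two sections we set up a correspondence between rapidly decaying wavelet
families and smooth filter banks that satisfy a form of Cohen's condition. No
smoothness is required of the wavelets, and no multiresolution analysis is
assumed. In Section 3 we prove the main theorem: two wavelet families can be
deformed into each other exactly when their filter banks are homotopic up to
isomorphism, and every homotopy class occurs. The key step concerns a question
of \cite[Section 2]{PR1}, namely how often Cohen's condition can be ensured.
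For banks with $L$ high-pass filters, an arbitrarily small perturbation ensures
it simultaneously throughout any family with fewer than $2L$ parameters.

In Section 4 we identify the deformation classes, in a stable range, with the
group $K_1(\cO_A)$ computed by Exel, an Huef and Raeburn \cite{EHR}. In
Section 5 we show that for $q-1$ generators nothing changes if all wavelets
and deformations are required to be of Schwartz class. In Section 6 we show
that the closure of the compactly supported families is a union of explicitly
described components. Section 7 contains examples.

Two existence statements are special cases. Every integer dilation has $q-1$
band-limited Schwartz wavelets, a question recorded as open for $n\ge3$ in
\cite{Bo}. It also has $q-1$ compactly supported wavelets of any prescribed
finite smoothness.

All functions may be complex-valued. The classification and approximation
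theorems are proved for any number of generators, but their refinements
involving smoothness are proved only for $q-1$ generators, which is the
setting of \cite{PR1}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Filter banks over vector bundles and the wavelets they generate}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All eigenvalues of $A$ have modulus greater than $1$. Put $B=A^T$ and
$\T^n=\R^n/\Z^n$, and let $p:\T^n\to\T^n$ be the $q$-fold covering induced by
$B$. We use dual Euclidean norms on the space and frequency variables for which
$\|A^{-1}\|=\|B^{-1}\|=\lambda<1$. We write
$\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$,
$\chi_k(\xi)=e^{2\pi ik\cdot\xi}$, and $Df(x)=q^{1/2}f(Ax)$.

\begin{definition}
Let $\cL$ be the Fr\'echet space of functions for which all the norms
$\|(1+|x|)^Nf\|_2$ are finite. Let $\cW_L\subset\cL^L$ be the subspace of
families $\psi=(\psi_1,\dots,\psi_L)$ such that the functions
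$q^{j/2}\psi_l(A^jx-k)$, for $j\in\Z$, $k\in\Z^n$ and $1\le l\le L$, form an
orthonormal basis of $L^2(\R^n)$.
\end{definition}

For a Hermitian vector bundle $X$ over $\T^n$, let $p_*X$ be the bundle with
fibers $(p_*X)_\xi=\bigoplus_{p\eta=\xi}X_\eta$.

\begin{definition}
A {\bf filter bank} of rank $r$ is a Hermitian bundle $X$ of rank $r$ over
$\T^n$ together with a continuous unitary isomorphism
$$\theta:X\oplus\C^L\longrightarrow p_*X,\qquad L=r(q-1).$$
A unitary isomorphism $u:X\to X'$ carries $\theta$ to the {\bf isomorphic}
bank $(p_*u)\theta(u^{-1}\oplus1)$. Two banks are {\bf equivalent} if one is
homotopic, through unitary isomorphisms, to a bank isomorphic to the other.
\end{definition}

We denote the blocks of $\theta(p\eta)$ by
$$M(\eta):X_{p\eta}\to X_\eta,\qquad H(\eta):\C^L\to X_\eta.$$
For $X=\C$ these are the normalized filters $h_0$ and $(h_1,\dots,h_{q-1})$ of
\cite{PR1}. The same definitions apply over $Z\times\T^n$, where $Z$ is a
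compact parameter space on which $p$ acts trivially.

As $d$ runs over coset representatives for $\Z^n/A\Z^n$, the functions
$q^{-1/2}\chi_d$ form an orthonormal frame of $p_*\C$ \cite[Section 1]{PR1}.
In this frame, multiplication by a function $a$ has the matrix
$$\Omega(a)_{dd'}(\xi)=q^{-1}\sum_{p\eta=\xi}a(\eta)\chi_{d'-d}(\eta).$$
The homomorphism $\Omega$ preserves trigonometric polynomials. If $X$ is the
range of a projection $P$, then $p_*X$ is the range of $\Omega(P)$. A bank
with $X=\C^r$ thus becomes a map $\T^n\to U(qr)$, its polyphase matrix.

Fix $\cH=L^2([0,1)^n)$. A bank is {\bf smooth} if $X$ is the range of a
norm-smooth projection-valued function $P$ acting on $\cH$, and $M$ (extended
by zero) and $H$ are smooth. We give smooth banks the $C^\infty$ topology of
$(P,M,H)$. Every bank over $Z\times\T^n$ is equivalent to a continuous family
of smooth banks, and equivalences between such families may be taken smooth in
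$\xi$. This follows by mollifying in $\xi$ and then taking spectral
projections and polar parts.

A {\bf low-pass vector} is a unit vector $v\in X_0$ with $M(0)v=v$. Since
$\theta(0)$ is unitary, we then have $v^*M(0)=v^*$, and $M(\omega)v=0$ for
$0\ne\omega\in\ker p$. Put $M_j(\eta)=M(\eta)M(p\eta)\cdots M(p^{j-1}\eta)$.
For $\xi\in\R^n$ define a functional on $X_\xi$ by
\begin{equation}\label{prod}
\Phi(\xi)=\lim_{j\to\infty}v^*M_j(B^{-j}\xi).
\end{equation}
If $\|M(\eta)-M(0)\|\le C|\eta|$, consecutive terms differ by at most
$C\lambda^j|\xi|$. So the limit is locally uniform. It depends continuously on
$(M,v)$ in the uniform norm as long as $C$ stays bounded. We have
$\Phi(0)=v^*$ and the first of the equations
\begin{equation}\label{ref}
\Phi(B\xi)=\Phi(\xi)M(\xi),\qquad \hat\psi(B\xi)=\Phi(\xi)H(\xi).
\end{equation}
The second equation defines the row vector $\psi$.

\begin{definition}
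Let $N_\xi=\{x\in X_\xi:\Phi(\xi+k)x=0\text{ for all }k\in\Z^n\}$. We call
$(X,\theta,v)$ {\bf admissible} if $N_\xi=0$ for every $\xi$.
\end{definition}

For $r=1$ this is Cohen's condition. By compactness it is equivalent to the
existence of a finite set $S\subset\Z^n$ and a number $c\in(0,1)$ with
\begin{equation}\label{cohen}
\sum_{k\in S}\Phi(\xi+k)^*\Phi(\xi+k)\ge2cP(\xi)\qquad(\xi\in[0,1]^n).
\end{equation}
In particular it is an open condition.

For a continuous self-adjoint endomorphism $F$ of $X$, put
$$\cT F(\xi)=\sum_{p\eta=\xi}M(\eta)^*F(\eta)M(\eta),\qquad
\varepsilon(F)=v^*F(0)v.$$
The operator $\cT$ is positive, $\cT P=P$, and
$\varepsilon(\cT F)=\varepsilon(F)$. Arguments with this transfer operator are
traditional; see \cite{CCR}, and \cite{DR} for the bundle-valued case. We
include the one we need.

\begin{lemma}\label{erg}
For an admissible bank, $\cT^jF\to\varepsilon(F)P$ uniformly, and
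\begin{equation}\label{on}
\sum_{k\in\Z^n}\Phi(\xi+k)^*\Phi(\xi+k)=P(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $x\perp v$ is an eigenvector of $M(0)$ with eigenvalue of modulus
$1$. Then $M(\omega)x=0$ for $0\ne\omega\in\ker p$. Every non-zero $k\in\Z^n$
is $B^j\tilde\omega$ for some $j\ge1$ and some lift $\tilde\omega$ of such an
$\omega$. Hence $\Phi(k)x=\Phi(\tilde\omega)M(\omega)M(0)^{j-1}x=0$. Also
$\Phi(0)x=0$, contrary to admissibility. Therefore $M(0)^j\to vv^*$.

In the identity
$M_{i+j}(B^{-i-j}\xi)=M_i(B^{-i-j}\xi)M_j(B^{-j}\xi)$, let $j\to\infty$ and
then $i\to\infty$. This gives $M_j(B^{-j}\xi)\to v\Phi(\xi)$ locally
uniformly. For large $j$ the points $B^{-j}(\xi+k)$, $k\in S$, are distinct in
$\T^n$. Keeping only their terms in $\cT^jF(\xi)$ and using \eqref{cohen}, we
find that if $F\ge0$ and $\varepsilon(F)>0$, then
$\cT^jF\ge c\,\varepsilon(F)P$ for all large $j$.

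Now let $\varepsilon(F)=0$. The norms $a_j=\|\cT^jF\|$ decrease to a limit
$a$. The last inequality, applied to $a_jP\pm\cT^jF$, gives $a\le(1-c)a_j$.
So $a=0$, and the first assertion follows.

Choose a continuous $\beta:\R^n\to[0,1]$ with small support and $\beta(0)=1$.
Put $F(\xi)=\sum_k(\beta\Phi^*\Phi)(\xi+k)$. Then $\varepsilon(F)=1$ and
$$\cT^jF(\xi)=\sum_k\beta(B^{-j}(\xi+k))\,\Phi(\xi+k)^*\Phi(\xi+k)
\longrightarrow P(\xi).$$
Fatou's lemma gives one inequality in \eqref{on}, and $\beta\le1$ gives the
other.
\end{proof}

By Dini's theorem applied to the traces, the series \eqref{on} converges
uniformly on $[0,1]^n$, and uniformly over compact families of admissible
smooth banks.

\begin{proposition}\label{syn}
For an admissible smooth bank, the family $\psi$ of \eqref{ref} belongs to
$\cW_L$ and depends continuously on $(P,M,H,v)$.
\end{proposition}

\begin{proof}
By \eqref{on}, the formula $\hat f=\Phi s$ identifies the $L^2$ sections $s$
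of $X$ isometrically with a closed subspace $V_0\subset L^2(\R^n)$. Put
$V_j=D^jV_0$, and let $\Pi_j$ be the projection onto $V_j$. The formula
$\hat f(B\xi)=\Phi(\xi)t(\xi)$ likewise identifies the $L^2$ sections $t$ of
$p_*X$ with $V_1$. If $t=\theta(s,a)$, then $\hat f=\Phi s+\hat\psi a$. So the
integer translates of the $\psi_l$ form an orthonormal basis of
$V_1\ominus V_0$.

Let $\hat f$ be bounded, with compact support $K\not\ni0$. For large $j$,
\begin{equation}\label{dense}
\|\Pi_jf\|^2=\int|\hat f(\xi)|^2\|\Phi(B^{-j}\xi)\|^2d\xi
\longrightarrow\|\Phi(0)\|^2\|f\|^2.
\end{equation}
Each coset of $\Z^n$ meets $B^jK$ in $O(q^j)$ points. The Cauchy--Schwarz
inequality therefore gives $\|\Pi_{-j}f\|^2\le C\int_{B^jK}\|\Phi\|^2$. This
tends to $0$, because $\int\|\Phi\|^2=r$. So the $V_j$ have dense union and
zero intersection, and $\psi$ generates an orthonormal basis.

To prove decay, consider the column operator
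$$J_j(\xi)=\bigl(M_j(B^{-j}(\xi+k))\bigr)_{k\in\Z^n/B^j\Z^n}.$$
It factors as $R_j(\xi)\cdots R_1(\xi)$, where $R_i(\xi)$ is a direct sum of
columns of height $q$ with entries $M(B^{-i}(\xi+k))$. Each $R_i$ is a
contraction, and $\|\partial^\alpha R_i\|\le C_\alpha\lambda^{i|\alpha|}$. By
Leibniz's rule, each derivative of $J_j$ is bounded independently of $j$.
Hence \eqref{prod} converges with all derivatives, and
\begin{equation}\label{der}
\sum_k|\partial^\alpha\Phi(\xi+k)x|^2\le C'_\alpha\|x\|^2\qquad(x\in\cH).
\end{equation}
All derivatives of $\Phi H$ therefore lie in $L^2(\R^n)$, so $\psi\in\cL^L$.

Along a convergent sequence of banks these bounds are uniform. The functions
$\hat\psi_l$ converge pointwise and have norm $1$, as does the limit, so they
converge in $L^2$. With the bounds, this gives convergence in $\cL$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The filter bank of a localized wavelet family}
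%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now reverse the construction. The localization of the projection onto the
negative dilates is the idea behind \cite{Au} and \cite{Le}. We need it with
continuous dependence and without smoothness of the wavelets.

We use one known fact \cite{BR1}. For any orthonormal wavelet family, the
closed span $V_0$ of the basis functions with $j<0$ is invariant under $\Z^n$,
and its fiber dimension is almost everywhere
$\sum_{j\ge1}\sum_{k,l}|\hat\psi_l(B^j(\xi+k))|^2$. The integral of this
function over $\T^n$ is $L/(q-1)$.

\begin{proposition}\label{ana}
The space $\cW_L$ is empty unless $r=L/(q-1)$ is an integer. There is a
continuous map $b$ from $\cW_L$ to the admissible smooth banks of rank $r$
such that $b(\psi)$ generates $\psi$. Every admissible smooth bank that
generates $\psi$ is isomorphic to $b(\psi)$, continuously in parameters.
\end{proposition}

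\begin{proof}
Let $Q_0$ be the projection onto the span of the integer translates of the
$\psi_l$, and put $Q_j=D^jQ_0D^{-j}$. The operator
$a\mapsto\sum a_kg(\cdot-k)$ from $\ell^2$ to $L^2$ has norm at most
$\sum_k\|g\|_{L^2(k+[0,1)^n)}$. So truncating the $\psi_l$ to the ball of
radius $d/3$ changes $Q_0$ by $O(d^{-N})$. It follows that
$\|1_EQ_01_F\|\le C_Nd^{-N}$ for sets $E,F$ at distance $d>0$. Rescaling gives
$\|1_EQ_j1_F\|\le C_N\lambda^{jN}d^{-N}$ for $j\ge0$. Thus the projection
$\Pi_0=1-\sum_{j\ge0}Q_j$ onto $V_0$ satisfies
$\|1_E\Pi_01_F\|\le C'_Nd^{-N}$.

The Zak transform $\mathcal Zf(\xi)=\sum_k\chi_{-k}(\xi)f(\cdot+k)\in\cH$
turns $\Pi_0$ into multiplication by a projection-valued function $P$. The
Fourier coefficients of $P$ decay rapidly, so $P$ is norm-smooth. Its rank is
therefore constant, and equals $r=L/(q-1)$ by the fact quoted above.

Suppose that $\psi^\nu\to\psi$ in $\cW_L$. The unitaries carrying the basis of
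$\psi$ to that of $\psi^\nu$ tend strongly to $1$, so $\Pi^\nu_0\to\Pi_0$
strongly. If $(h_i)$ is an orthonormal basis of $\cH$, equality of ranks and
dominated convergence give
$$\int_{\T^n}\|P^\nu-P\|_{HS}^2=2\sum_i\|(1-P^\nu)Ph_i\|^2_{L^2}
\longrightarrow0.$$
Each derivative of $P^\nu$ is bounded uniformly in $\nu$, so $P^\nu\to P$ in
$C^\infty$.

Put $E(\xi)h=\int_{[0,1)^n}h(x)e^{-2\pi ix\cdot\xi}dx$. Then
$\hat f=E\,\mathcal Zf$, and $(E(\xi+k))_k$ is a unitary from $\cH$ to
$\ell^2$ that depends smoothly on $\xi$. Set $\Phi=EP$. Then \eqref{on} holds,
and $V_0$ consists of the $f$ with $\hat f=\Phi s$. Define
\begin{equation}\label{MH}
\begin{aligned}
M(\eta)&=\sum_k\Phi(\eta+k)^*\,\Phi(B(\eta+k)),\\
H(\eta)&=\sum_k\Phi(\eta+k)^*\,\hat\psi(B(\eta+k)).
\end{aligned}
\end{equation}
Each is a product of two smooth operator-valued functions, factoring through
$\ell^2$, and depends continuously on $\psi$.

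The translates of $\psi$ are an orthonormal basis of $DV_0\ominus V_0$. Under
the identifications in the proof of Proposition \ref{syn}, this says that
\eqref{ref} holds and that $\theta$ is unitary. Both statements hold almost
everywhere, hence everywhere. Formula \eqref{dense} gives $\|\Phi(0)\|=1$. For
$v=\Phi(0)^*$ we have $v^*M(0)=v^*$, and so $M(0)v=v$ because $M(0)$ is a
contraction. Iterating \eqref{ref} gives \eqref{prod}, and \eqref{on} gives
admissibility. This defines $b(\psi)$.

Let another admissible bank, with functional $\Phi'$, generate $\psi$. It has
the same space $V_0$. Hence $u(\xi)=\sum_kE(\xi+k)^*\Phi'(\xi+k)$ is a unitary
from $X'_\xi$ onto $P(\xi)\cH$ with $\Phi u=\Phi'$. It is continuous, jointly
with parameters, by the uniform convergence of \eqref{on}. Both banks satisfy
\eqref{MH}, so $u$ is an isomorphism between them.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
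\section{When two wavelet families can be deformed into each other}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The equivalence relation on filter banks makes no mention of smoothness, of
the low-pass condition, or of Cohen's condition. Our main theorem says that
nothing is lost by forgetting all three.

\begin{theorem}\label{main}
Let $A$ be any integer dilation matrix, and let $L=r(q-1)$ with $r\ge1$. The
path components of $\cW_L$ are open, and $b$ induces a bijection from the set
of components onto the set of equivalence classes of filter banks of rank $r$.

More generally, let $Z$ be a finite simplicial complex with $\dim Z\le2r-2$.
Then $b$ induces a bijection from the set $[Z,\cW_L]$ of homotopy classes of
maps onto the set of equivalence classes of banks of rank $r$ over
$Z\times\T^n$.
\end{theorem}

We begin with Cohen's condition.

\begin{proposition}\label{gen}
Let $Z$ be a finite simplicial complex of dimension $d<2L$. Let
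$(X,\theta,v)$ be a continuous family over $Z$ of smooth banks with low-pass
vectors, admissible over a closed set $Z_0$. Then $\theta$ can be deformed
through such families, by an arbitrarily small amount in the uniform norm, to
a family that is admissible over all of $Z$.
\end{proposition}

\begin{proof}
We shall arrange that the following hold at every $z\in Z$.
\begin{enumerate}
\item[(a)] There is no periodic orbit $\xi_0,\dots,\xi_m=\xi_0$, with
$p\xi_{i+1}=\xi_i$, that carries complex lines $\ell_i\subset X_{\xi_i}$ such
that $\ell_m=\ell_0$ and $\theta(\xi_i)\ell_i=\ell_{i+1}$. Here $m$ is the
least period, and for the orbit $\{0\}$ only lines orthogonal to $v$ are
considered.
\item[(b)] If $\xi$ is not periodic, then $M(\eta)$ is invertible for all but
finitely many iterated preimages $\eta$ of $\xi$.
\item[(c)] $N_\xi=0$ for at least one $\xi$.
\end{enumerate}

\emph{These conditions imply admissibility.} By \eqref{ref} we have
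$M(\eta)N_{p\eta}\subset N_\eta$. As $\theta$ is isometric, every point where
$N\ne0$ has a preimage where $N\ne0$. Suppose that $N_\xi\ne0$ at a
non-periodic point. Following such preimages far enough, we reach by (b) a
point where $N\ne0$ and at all of whose iterated preimages $M$ is invertible.
Then $N\ne0$ at all those preimages, and they are dense in $\T^n$. The set
where $N\ne0$ is closed, so this contradicts (c).

Hence $N$ vanishes at non-periodic points. A periodic point $\xi_i$ has
exactly one periodic preimage $\xi_{i+1}$, so $\theta(\xi_i)$ maps $N_{\xi_i}$
isometrically into $N_{\xi_{i+1}}$. If these spaces were non-zero, an
eigenvector of the composite map around the orbit would contradict (a). For the
orbit $\{0\}$ we use here that $N_0\perp v$.

\emph{The perturbations.} We use general position in the following form. A
continuous map from a compact polyhedron $K$ into a product of unitary groups
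can be uniformly approximated by maps that miss a given closed semialgebraic
set of real codimension greater than $\dim K$.

First we obtain (a) for the orbit $\{0\}$. There is nothing to do if $r=1$.
Otherwise, over a simplex of $Z$, the restriction of $\theta(0)$ to $v^\perp$
is a map into $U(qr-1)$. Fixing a given line imposes $2(qr-2)$ real
conditions, and the line has $2(r-2)$ parameters. The set to be avoided thus
has codimension at least $2L>d$. Treating the simplices in turn, we obtain a
small skew-adjoint $Y_0(z)$, with $Y_0(z)v=0$, such that $e^{Y_0}\theta(0)$
satisfies (a). Extend $Y_0$ smoothly over $\T^n$, keeping it small, and
replace $\theta$ by $e^{Y_0}\theta$.

Next fix a smooth $\rho:\T^n\to[0,1]$ vanishing only at $0$. Let $\mathcal Y$
be the open unit ball in the Banach space of continuous skew-adjoint
endomorphisms of $p_*X$ over $Z\times\T^n$. For $Y\in\mathcal Y$ put
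$\theta_Y=e^{\rho Y}\theta$. Then $\theta_Y(0)=\theta(0)$, and
$\|M_Y(\eta)-M_Y(0)\|\le C|\eta|$ with $C$ independent of $Y$. So $\Phi_Y$ is
defined and is continuous in $Y$. The set of $Y$ for which $\theta_Y$ is
admissible over all of $Z$ is therefore open.

It suffices to prove that this set is dense. It then contains arbitrarily
small $Y$ that are smooth in $\xi$. If $Y_0$ and $Y$ are small enough, the
paths given by $tY_0$ and $tY$, $0\le t\le1$, stay admissible over $Z_0$.

We prove density by Baire's theorem, using the following observation. Suppose
that finitely many copies of a compact polyhedron are embedded disjointly in
$Z\times(\T^n\setminus\{0\})$. Any small changes of $\theta_Y$ on these copies
are realized by a small change of $Y$, supported in a prescribed neighborhood
of them. Indeed, one takes the principal logarithm, divides by $\rho$, and
extends the change by Tietze's theorem. Below, $\sigma$ denotes a simplex of
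$Z$. The polyhedra used are contractible, so we may choose frames over them.

\emph{Condition (a).} Fix a non-zero periodic orbit of length $m$. The values
of $\theta_Y$ on it give a map $\sigma\to U(qr)^m$. Given lines impose
$2m(qr-1)$ conditions, and the lines have $2m(r-1)$ parameters. So the
exceptional set has codimension at least $2mL>d$, and avoiding it is an open
dense condition on $Y$. There are only countably many periodic orbits.

\emph{Condition (b).} Fix $m>d+n$. If (b) fails at $(z,\xi)$, then $M$ is
singular at points $\eta_i=B^{-j_i}(\xi+k_i)$ with $1\le j_1<\dots<j_m$. Since
$\xi$ is not periodic, the points $p\eta_i$ are distinct and non-zero. So
there is a closed rational cube $Q\ni\xi$ on which the $m$ maps
$\xi'\mapsto B^{1-j_i}(\xi'+k_i)$ are disjoint embeddings into
$\T^n\setminus\{0\}$.

There are countably many such choices of $Q$, $j_i$ and $k_i$. Each gives a
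map $\sigma\times Q\to U(qr)^m$. The set where a specified $r\times r$ block is
singular in every factor has codimension at least $m>d+n$. Avoiding it is
again an open dense condition.

\emph{Condition (c).} Fix $m>d$. Choose $\xi_1,\dots,\xi_m\in\R^n$ whose
coordinates, together with $1$, are rationally independent. Choose distinct
$k_1,\dots,k_r\in\Z^n$. Consider the following open condition on $Y$: for each
$z\in\sigma$ there is an index $a$ such that the $r$ functionals
$\Phi_Y(\xi_a+k_i)$ are linearly independent. It implies (c) over $\sigma$,
and we show that it is dense.

The points $\eta_{aij}=B^{-j}(\xi_a+k_i)\in\T^n$, $j\ge0$, are non-zero and
accumulate only at $0$. Two of them can coincide only if they have the same
$a$ and the same $j$. Given $Y$, take $J$ so large that the $\eta_{aiJ}$ are
all distinct and
$$\tau_{ai}=\Phi_Y(B^{-J}(\xi_a+k_i))\ne0\quad\text{throughout }\sigma.$$
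The $\tau_{ai}$ depend only on the values of $\theta_Y$ at the points with
$j\ge J$, and we leave those values unchanged. Choose frames in which each
$\tau_{ai}$ is a positive multiple of the first coordinate functional. The
determinant of the $r$ functionals
$\Phi_Y(\xi_a+k_i)=\tau_{ai}M_J(\eta_{aiJ})$ is then a positive multiple of a
fixed polynomial $\delta_a$ in the unitary matrices $\theta_Y(\eta_{aij})$,
$j<J$.

This polynomial does not vanish identically on the unitary matrices. To see
this, choose unit vectors $x_{ij}\in X_{\eta_{aij}}$ that are mutually
orthogonal when their base points coincide, with $x_{iJ}$ the first frame
vector. There are unitaries carrying each $x_{ij}$ to $x_{i,j+1}$. For these,
the matrix of the functionals in the basis $(x_{i0})$ is diagonal and
invertible.

The $\delta_a$ involve disjoint sets of variables. Their common zero set thus
has codimension at least $m>d$, and general position completes the proof.
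\end{proof}

\begin{lemma}\label{low}
Consider a family of smooth banks over a finite complex $Z$ with
$\dim Z\le2r-1$, and let a continuous low-pass vector be given over a
subcomplex $Z_0$. After a homotopy of $\theta$ that is constant over $Z_0$,
this vector extends to a low-pass vector over $Z$.
\end{lemma}

\begin{proof}
The sphere $S^{2r-1}$ is $(2r-2)$-connected, so the vector extends to a unit
section $v$ of $X$ over $Z\times\{0\}$. Both $v$ and $\theta(0)v$ are sections
of the sphere bundle of $p_*X$ there. Its fiber is $S^{2qr-1}$ and
$\dim Z+1\le2qr-1$, so the two sections are homotopic relative to $Z_0$.

Lift this homotopy to unitaries and subdivide it. We get skew-adjoint
$Y_1,\dots,Y_m$, vanishing over $Z_0$, with
$e^{Y_1}\cdots e^{Y_m}\theta(0)v=v$. Extend the $Y_i$ smoothly over $\T^n$,
still vanishing over $Z_0$, and use the homotopy
$e^{tY_1}\cdots e^{tY_m}\theta$.
\end{proof}

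\begin{proof}[Proof of Theorem \ref{main}]
The map $b$ is continuous and nearby banks are equivalent. So the class of
$b(\psi)$ is locally constant, and the map on $[Z,\cW_L]$ is well defined.

Given a bank over $Z\times\T^n$, smooth it and apply Lemma \ref{low} and then
Proposition \ref{gen}. By Propositions \ref{syn} and \ref{ana}, the result
generates a map $Z\to\cW_L$ with the given class.

Suppose that two maps $Z\to\cW_L$ have equivalent banks. An isomorphism,
applied also to the low-pass vector, does not change the wavelets. So we may
assume that the two banks have the same bundle and are the ends of a family of
smooth banks over $Z\times[0,1]$. This complex has dimension at most
$2r-1<2L$. Apply Lemma \ref{low} and Proposition \ref{gen}, with $Z_0$ the two
ends. We obtain an admissible family whose ends are joined to the original
ends through admissible families. Proposition \ref{syn} turns this into a
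homotopy in $\cW_L$.

When $Z$ is a point, the path components are the level sets of a locally
constant function, and so they are open.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The $K_1$-class of a wavelet family}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\cO_A$ be the Cuntz--Pimsner algebra of the module of filters of
\cite{PR1}, as in \cite{EHR}. Put $\mathcal C=C(Z\times\T^n)$ and
$\cO=C(Z)\otimes\cO_A$. The associated Toeplitz algebra is generated by
$\mathcal C$ and the entries of a row $S$ of length $q$, with $S^*S=1_q$ and
$aS=S\Omega(a)$. The projection $R=1-SS^*$ commutes with $\mathcal C$, and
$\cO$ is the quotient by the ideal that $R$ generates.

By \cite{Pi} and \cite[Theorem 3.7]{EHR}, the map $a\mapsto aR$ identifies
$K_*(\mathcal C)$ with the $K$-theory of that ideal, and the sequence
\begin{equation}\label{six}
K_1(\mathcal C)\xrightarrow{1-\Omega_*}K_1(\mathcal C)
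\xrightarrow{\ \iota\ }K_1(\cO)\xrightarrow{\ \partial\ }K_0(\mathcal C)
\xrightarrow{1-\Omega_*}K_0(\mathcal C)
\end{equation}
is exact. Here $\iota$ is induced by inclusion and $\partial$ is the index map.

Given a bank, represent $X$ by a projection matrix $P$ over $\mathcal C$. With
$S$ amplified to the appropriate size, $S\theta$ is a partial isometry from
$P\oplus1_L$ to $P(1-R)$. Let $\theta_0:\C^L\oplus\C^r\to p_*\C^r$ have the
identity as its polyphase matrix. Then
$$U=(S\theta\oplus1_r)(P\oplus S\theta_0)^*$$
satisfies $U^*U=P\oplus(1-R)1_r$ and $UU^*=P(1-R)\oplus1_r$. Over $\cO$ it is
a unitary in the corner defined by $P\oplus1_r$. We denote its class by
$\ind(X,\theta)\in K_1(\cO)$.

An isomorphism $u$ of banks conjugates $U$ by $u\oplus1_r$, so $\ind$ depends
only on the equivalence class. For every unitary automorphism $w$ of
$X\oplus\C^L$, the definition gives
\begin{equation}\label{indf}
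\partial\ind(X,\theta)=r-[X],\qquad
\ind(X,\theta w)=\ind(X,\theta)+\iota[w].
\end{equation}

\begin{theorem}\label{kth}
Let $L=r(q-1)$. If $n\le2r$, then $\ind\circ\, b$ is a bijection from the set
of components of $\cW_L$ onto $K_1(\cO_A)$. More generally, it is a bijection
$$[Z,\cW_L]\longrightarrow K_1(C(Z)\otimes\cO_A)$$
for every finite complex $Z$ with $\dim Z\le2r-\max(n,2)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} we may work with banks. We use the standard stability
facts over a complex of dimension $m$, which follow from the $2r$-connectivity
of $U(\infty)/U(r)$; see \cite{Hu}. If $m\le2r$, every class of rank $r$ in
$K^0$ comes from a bundle, unique up to isomorphism, and every class in $K^1$
comes from an automorphism of any given bundle of rank $r$. If $m<2r$, that
automorphism is unique up to homotopy. In our case $m=n+\dim Z\le2r<2qr$.

Let $\gamma\in K_1(\cO)$ and $x=\partial\gamma$. Then $\Omega_*x=x$. Since
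$\Omega_*$ multiplies ranks by $q$, the class $x$ has rank zero. Choose $X$
with $[X]=r-x$. Then $[p_*X]=qr-x=[X]+L$, so a bank $(X,\theta)$ exists. By
\eqref{six} and \eqref{indf}, some $(X,\theta w)$ has class $\gamma$.

Suppose that two banks have the same class. By \eqref{indf} their bundles are
isomorphic, so we may write them as $(X,\theta)$ and $(X,\theta w)$ with
$\iota[w]=0$. By exactness, $[w]=(\Omega_*-1)[u]$ for an automorphism $u$ of
$X$. Now $\Omega(u)\theta(u^{-1}\oplus1)=\theta w'$, where
$[w']=(\Omega_*-1)[u]$. Thus $w'$ is homotopic to $w$, and the banks are
equivalent.
\end{proof}

We recall the computation of this group from \cite{EHR}. Identify $K^*(\T^n)$
with $\Lambda^*\Z^n$. Since $\Omega(a\circ p)=a1_q$, the map $\Omega_*$ acts on
$\Lambda^k\Z^n$ as $T_k=q(\Lambda^kA)^{-1}$. Hence
\begin{equation}\label{group}
K_1(\cO_A)\cong\bigoplus_{k\text{ odd}}\coker(1-T_k)\ \oplus
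\bigoplus_{k\text{ even}}\ker(1-T_k).
\end{equation}
For $k<n$ the eigenvalues of $T_k$ have modulus greater than $1$, while $T_n$
is the sign of $\det A$. So in the range $n\le2r$ there are finitely many
deformation classes if $\det A<0$. If $\det A>0$, the complete invariant is
one integer together with an element of a finite group.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deformation to band-limited wavelets}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $r=1$. Let $\cW^\infty$ be the set of Schwartz families in
$\cW_{q-1}$, with the Schwartz topology.

\begin{theorem}\label{schw}
The inclusion $\cW^\infty\to\cW_{q-1}$ is a weak homotopy equivalence, and
every component contains a family with $\hat\psi\in C_c^\infty$. In
particular, two Schwartz families are joined by a path in $\cW^\infty$ if and
only if their filter banks are equivalent.
\end{theorem}

\begin{proof}
Take a continuous family in $\cW_{q-1}$ over a compact space $Z$, together
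with its banks. We shall construct a homotopy $\psi^t$ in $\cW_{q-1}$, starting
at $\psi$, such that
\begin{equation}\label{dom}
|\hat\psi^t(B\xi)|\le C\|\Phi(\xi)\|
\end{equation}
and such that $\hat\psi^1$ is supported in a ball independent of $z$. We cut
the filter down by means of a Lyapunov function, a device familiar from Markov
chains.

Let $\Delta_s=\{|\xi|<s\}$. Take $s$ so small that $\overline\Delta_s$ embeds
in $\T^n$ and $M\ne0$ on it for all $z$. Choose $a,a'$ with
$\lambda s<a<a'<s$. Choose a smooth $g\ge0$ on $\T^n$ with $g(0)=0$ and
$g\ge4$ off $\Delta_a$. By Lemma \ref{erg} and Dini's theorem there is a $J$
with $\|\cT^Jg\|\le1$ for all $z$. Put $f=\sum_{j<J}\cT^jg$. Then
$f-\cT f=g-\cT^Jg\ge3$ off $\Delta_a$. Now $\cT f(\xi)$ is an average of
values of $f$. So each $\xi\notin\Delta_a$ has a preimage $\eta$ with
\begin{equation}\label{lyap}
M(\eta)\ne0,\qquad f(\eta)\le f(\xi)-3.
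\end{equation}

Choose smooth functions with values in $[0,1]$ as follows. On $\T^n$, let
$\kappa_1$ be $1$ on $B^{-1}\Delta_{a'}$ and $0$ off $B^{-1}\Delta_s$, and let
$\alpha$ be $0$ on $\Delta_a$ and $1$ off $\Delta_{a'}$. On $\R$, let $\beta$
be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\kappa_2(\eta)=\alpha(p\eta)\,\beta\bigl(f(p\eta)-f(\eta)\bigr),\qquad
\kappa=1-(1-\kappa_1)(1-\kappa_2).$$
The function $\kappa$ has two properties.

(i) \emph{Every point of $\T^n$ has a lift $\xi$ with $\Phi(\xi)\ne0$ and
$\kappa(B^{-j}\xi)=1$ for all $j\ge1$.} Indeed, take successive preimages as
in \eqref{lyap} until $\Delta_{a'}$ is reached. This happens after finitely
many steps, say $m$, because $f\ge0$. If $\zeta\in\Delta_{a'}$ is the point
reached, take $\xi=B^m\zeta$. All factors of the product
$\|\Phi(\xi)\|=\prod_{j\ge1}\|M(B^{-j}\xi)\|$ are non-zero and they tend
geometrically to $1$.

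(ii) \emph{The product $\prod_{j\ge1}\kappa(B^{-j}\xi)$ vanishes outside a
fixed ball.} Suppose that it is non-zero at $\xi\in\R^n\setminus\Delta_s$. Let
$m$ be least with $\zeta=B^{-m}\xi\in\Delta_s$. Then $\kappa_1(\zeta)=0$, so
$\kappa_2(\zeta)\ne0$. This gives $f(p\zeta)>f(\zeta)+1$ and
$p\zeta\notin\Delta_a$, and hence $\kappa_1(p\zeta)=0$. Repeating the argument
gives $f(p^m\zeta)>f(\zeta)+m$. So $m\le\max f$.

For $0\le t\le1$ put
\begin{gather*}
\kappa^t=1-t+t\kappa,\qquad K^t(\xi)=\prod_{j\ge1}\kappa^t(B^{-j}\xi),\\
G^t(\xi)=\sum_kK^t(\xi+k)^2\|\Phi(\xi+k)\|^2.
\end{gather*}
By Leibniz's rule each derivative of $K^t$ is uniformly bounded. The series
for $G^t$ converges uniformly, by comparison with \eqref{on}. Each derivative
of its partial sums is uniformly bounded, as we see by evaluating $\Phi$ on a
local unit section of $X$ and using \eqref{der}. Thus $G^t$ is smooth and
depends continuously on $(z,t)$ in $C^\infty$. It is positive by (i), hence
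bounded below. Moreover $G^t(0)=1$ and $G^0=1$. Define
$$M^t(\eta)=\kappa^t(\eta)\,G^t(\eta)^{1/2}\,G^t(p\eta)^{-1/2}M(\eta).$$
By \eqref{ref} we have $\sum_{p\eta=\xi}\|M^t(\eta)\|^2=1$, and $M^t(0)v=v$.
The product \eqref{prod} telescopes to $\Phi^t=(G^t)^{-1/2}K^t\Phi$.

The $M^t$ define a path of isometries $X\to p_*X$. Lift it to a path of smooth
unitaries of $p_*X$ starting at $1$, and apply these to $\theta$. This gives
smooth banks with blocks $M^t$, admissible by (i). Their wavelets $\psi^t$
satisfy \eqref{dom}, and $\hat\psi^1$ has support in a fixed ball by (ii).

Unitarity of $\theta$ gives
$\|\Phi(\xi)\|^2=\|\Phi(B\xi)\|^2+|\hat\psi(B\xi)|^2$. Since $\Phi\in L^2$, it
follows that almost everywhere
\begin{equation}\label{tel}
\|\Phi(\xi)\|^2=\sum_{j\ge1}|\hat\psi(B^j\xi)|^2.
\end{equation}
Suppose that the original family is continuous into $\cW^\infty$ over a closed
set $Z_0$. By \eqref{tel} and \eqref{dom}, the $\hat\psi^t$ decrease rapidly,
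uniformly on $(Z_0\times[0,1])\cup(Z\times\{1\})$. The Schwartz topology is
defined by the norms $\|(1+|x|)^Nf\|_2$ and $\|(1+|\xi|)^N\hat f\|_2$. So on
this set the homotopy is continuous into $\cW^\infty$. Taking $Z$ to be a disk
of arbitrary dimension and $Z_0$ its boundary proves the theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{When a wavelet family is a limit of compactly supported ones}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{clos}
For $\psi\in\cW_L$ the following are equivalent.
\begin{enumerate}
\item $\psi$ is a limit in $\cW_L$ of compactly supported families.
\item The component of $\psi$ contains a compactly supported family.
\item For some $k\in\Z^n$, the bank $b(\psi)$ is equivalent to the bank with
$X=\C^r$ and polyphase matrix $\diag(\chi_k,1,\dots,1)$.
\end{enumerate}
The components with these properties are indexed by the class of $k$ in
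$\Z^n/(1-qA^{-1})\Z^n$.

If these conditions hold, $L=q-1$, and $\psi$ is of Schwartz class, then for
each $s$ the approximating families can be chosen of class $C^s$ and
convergent in all the norms $\sup_x(1+|x|)^N|\partial^\alpha f(x)|$ with
$|\alpha|\le s$.
\end{theorem}

Let $\cR$ be the ring of trigonometric polynomials, viewed also as Laurent
polynomials on $(\C\setminus0)^n$. We need two lemmas.

\begin{lemma}\label{far}
Every $g\in GL_m(\cR)$ is homotopic, as a map $\T^n\to GL_m(\C)$, to some
$\diag(\chi_k,1,\dots,1)$.
\end{lemma}

\begin{proof}
After a permutation of rows, the leading principal minors
$\delta_1,\dots,\delta_m$ of $g$ are non-zero elements of $\cR$. Choose
$y\in\R^n$ with rationally independent coordinates. Since $g$ is invertible on
$(\C\setminus0)^n$, we may replace the unit torus by the torus
$|z_j|=e^{ty_j}$. For large $t$, one monomial of each $\delta_i$ dominates the
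sum of the others there. So on that torus $g$ factors continuously as a lower
unipotent matrix, times $\diag(\delta_i/\delta_{i-1})$, times an upper
unipotent matrix, where $\delta_0=1$. Contract the unipotent factors and the
non-dominant monomials. What remains is homotopic to a diagonal matrix of
characters, and rotations collect these into one entry.
\end{proof}

The next lemma adapts the density argument for polynomial loops in
\cite[Section 3.5]{PS}. Approximation with interpolation in one variable is
due to Lawton \cite{La}.

\begin{lemma}\label{poly}
Let $\Theta:\T^n\to SU(m)$ be smooth and null-homotopic, with $m\ge2$, and let
$K\ge0$. Then $\Theta$ is a $C^\infty$ limit of trigonometric polynomial maps
into $SU(m)$ that have the same $K$-jet at $0$ as $\Theta$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of polynomial maps into $SU(m)$. Let $\mathfrak g$
consist of the derivatives $\gamma'(0)$ of curves $\gamma(t)\in\Gamma$ that are
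smooth in $(t,\xi)$ and have $\gamma(0)=1$. This is a real vector space
containing $\mathfrak{su}(m)$. It is invariant under conjugation by every
unitary polynomial matrix.

Let $E=E_{12}-E_{21}$ and $|c|=1$. Conjugate $E$ by
$\diag(c\chi_k,1,\dots,1)$ and by its inverse, and add. This gives
$2\operatorname{Re}(c\chi_k)E\in\mathfrak g$. The constant conjugates of $E$
span $\mathfrak{su}(m)$, so $\mathfrak g$ contains every polynomial map
$Y:\T^n\to\mathfrak{su}(m)$.

If $\gamma'(0)=Y$, then $\gamma(1/N)^N\to e^Y$ in each Banach algebra $C^s$.
Hence the group $\overline\Gamma$ contains $e^Y$ for polynomial $Y$, and then
for smooth $Y$. A smooth null-homotopic map is a finite product of such
exponentials. So there are $\Theta_\nu\in\Gamma$ tending to $\Theta$.

The $K$-jets at $0$ of maps into $SU(m)$ form a finite-dimensional Lie group.
Its Lie algebra is spanned by the jets of finitely many elements
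$\gamma_i'(0)$ of $\mathfrak g$. So the jet of
$\gamma(t)=\prod_i\gamma_i(t_i)$ is a submersion at $t=0$. We can therefore
choose $t_\nu\to0$ such that $\Theta_\nu\gamma(t_\nu)$ has the jet of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clos}]
Components are open, so (1) implies (2).

To show that (2) implies (3), we may assume that $\psi$ has compact support.
In the proof of Proposition \ref{ana} we then have $1_E\Pi_01_F=0$ for
sufficiently distant sets. So $P$ is a trigonometric polynomial. Its
coefficients are linear combinations of finitely many of its values, and we
may replace $\cH$ by a finite-dimensional space $\C^N$. Up to a constant, the
columns of $H$ and $M$ are the Zak transforms of $D^{-1}\psi_l$ and
$D^{-1}\Pi_0h$, with $h\in\C^N\subset\cH$. These functions have compact
support, so $\theta$ and $\theta^*$ are matrices over $\cR$.

Finitely generated projective $\cR$-modules are free \cite{Sw}. Choose an
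isomorphism $\gamma:\cR^r\to P\cR^N$. Then
$\Omega(\gamma)^{-1}\theta(\gamma\oplus1)$ lies in $GL_{qr}(\cR)$. Deforming
$\gamma$ to its polar part deforms this matrix to the polyphase matrix of a
bank isomorphic to $b(\psi)$. Now (3) follows from Lemma \ref{far}, since
$GL_{qr}(\C)$ retracts onto $U(qr)$.

A change of trivialization $u$ multiplies $\det\theta(\xi)$ by
\begin{equation}\label{gauge}
\det u(\xi)^{-1}\prod_{p\eta=\xi}\det u(\eta).
\end{equation}
If $\det u$ has winding vector $k'$, this factor has winding vector
$(qA^{-1}-1)k'$. So the class of $k$ is an invariant. Conversely, take
$u=\diag(\chi_{k'},1,\dots,1)$ and apply Lemma \ref{far}. This shows that
vectors $k$ in the same class give equivalent banks. Every $k$ occurs, by
Theorem \ref{main}.

Now assume (3). Trivialize $X$ smoothly so that $\theta$ is homotopic to
$\diag(\chi_k,1,\dots,1)$. Then $\det\theta=\chi_ke^{if}$ with $f$ smooth and
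real. Define a smooth real function $h$ by its Fourier coefficients:
$$\hat h(0)=\frac{\hat f(0)}{1-q},\qquad
\hat h(l)=\sum_{j\ge0}q^j\hat f(A^jl)\quad(l\ne0).$$
It satisfies $h(\xi)-\sum_{p\eta=\xi}h(\eta)=f(\xi)$. By \eqref{gauge}, after
the change of trivialization $\diag(e^{ih},1,\dots,1)$ we have
$\det\theta=\chi_k$. So $\theta=\Theta\diag(\chi_k,1,\dots,1)$, with $\Theta$
null-homotopic in $SU(qr)$.

Lemma \ref{poly} gives polynomial banks $\theta^\nu\to\theta$ with the same
$K$-jet at $0$ as $\theta$. They have the same low-pass vector, and are
admissible for large $\nu$. By Proposition \ref{syn} their wavelets $\psi^\nu$
tend to $\psi$. For a polynomial bank, the terms of \eqref{prod} are Fourier
transforms of measures supported in one bounded set. Hence each $\psi^\nu$ has
compact support, and (1) holds.

It remains to prove the last assertion. Now $M$ and $\Phi$ are scalar, and
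$\Phi$ is a Schwartz function by \eqref{der} and \eqref{tel}. We first check
that $M$ vanishes to infinite order at each non-zero $\omega\in\ker p$. Choose
a lift $\tilde\omega$ with $\Phi(\tilde\omega)\ne0$. Then
\begin{equation}\label{flat}
\Phi(B^j(\tilde\omega+y))=\Phi(\tilde\omega+y)\,M(\omega+y)\,M_{j-1}(By).
\end{equation}
For small $y\ne0$ we may choose $j\ge c\log(1/|y|)$ such that $B^jy$ is still
small. Then $|M_{j-1}(By)|\ge|\Phi(B^jy)|\ge1/2$. The left side of
\eqref{flat} is $O(\lambda^{jN})$ for all $N$, which proves the claim.

By \eqref{flat} with $j$ fixed, $\Phi$ vanishes to infinite order on
$\Z^n\setminus\{0\}$. Put $w(\xi)=\operatorname{dist}(\xi,\Z^n)$. Taylor's
formula gives $|\Phi(\zeta)||\zeta|^K\le C_Kw(\zeta)^K$ on $\R^n$. By
\eqref{cohen}, each point of $\T^n$ has a lift $\xi$ with
$|\Phi(\xi)|\ge c'>0$. For $\zeta=B^J\xi$ we have
$|M_J(\xi)|\le|\Phi(\zeta)|/c'$ and $w(\xi)\le\lambda^J|\zeta|$. Thus
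$$|M_J(\xi)|\,w(\xi)^K\le C'_K\lambda^{JK}w(p^J\xi)^K\qquad(\xi\in\T^n).$$
Fix $J$ with $C'_K\lambda^{JK}\le\frac12\lambda^{JK/2}$.

The filter $M^\nu$ has the same $K$-jet as $M$ at every point of $\ker p$. So
$M^\nu_J-M_J$ vanishes to order $K$ at the non-zero points of $\ker p^J$, and
it tends to $0$ in $C^K$. The ratio $w(\xi)/w(p^J\xi)$ is bounded away from
these points, and near them it is at most a constant times the inverse of the
distance. Hence for large $\nu$,
$$|M^\nu_J(\xi)|\,w(\xi)^K\le\lambda^{JK/2}w(p^J\xi)^K.$$

Iterate this inequality, starting from $\xi\in\Delta\setminus B^{-1}\Delta$
for a small ball $\Delta$. We get
$|\Phi^\nu(B^j\xi)|\le|M^\nu_j(\xi)|\le C\lambda^{jK/2}$. Therefore
$|\Phi^\nu(\zeta)|\le C(1+|\zeta|)^{-\epsilon K}$ uniformly in $\nu$, where
$\epsilon>0$ depends only on $A$. By taking $K$ large we make the $\psi^\nu$
bounded in a Sobolev space of any desired order. On each unit cube, interpolate
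between this bound and the $L^2$ norm of $\psi^\nu-\psi$. Since
$\psi^\nu\to\psi$ in $\cL^L$, this gives the asserted convergence.
\end{proof}

Translating $\psi_1$ by $l\in\Z^n$ multiplies one column of $\theta$ by
$\chi_{-l}$. So any two compactly supported families in $\cW_L$ can be joined
by a path in $\cW_L$ after an integer translation of a single generator.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Wavelet families which are not limits of compactly supported ones}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section $L=q-1$. By Theorem \ref{schw}, every component
described below contains band-limited Schwartz wavelets.

\begin{corollary}
The compactly supported families are dense in $\cW_{q-1}$ if and only if
$n=1$, or $n=2$ and $\det A<0$.
\end{corollary}

\begin{proof}
For $n\le2$, a map $\T^n\to U(q)$ is determined up to homotopy by its
determinant. So condition (3) of Theorem \ref{clos} says only that the line
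bundle $X$ is trivial. This is automatic for $n=1$. For $n=2$ we have
$c_1(p_*X)=T_2c_1(X)=\pm c_1(X)$, the sign being that of $\det A$. Bundles over
$\T^2$ are determined by their rank and $c_1$. Hence every line bundle carries
a bank if $\det A>0$, and only the trivial one does if $\det A<0$.

For any $n$, a change of trivialization of the trivial line bundle is
homotopic to a character. By Lemma \ref{far}, a bank $(\C,\theta)$ therefore
satisfies (3) only if $\theta$ itself is homotopic to some
$\diag(\chi_k,1,\dots,1)$. For $n\ge3$, let $\theta$ be a composite
$\T^n\to\T^3\to SU(2)\subset U(q)$ of a coordinate projection and a map of
degree one. It is non-zero on $H^3$, so it is not homotopic to a map that
factors through a circle. By Theorem \ref{main}, this bank belongs to a
non-empty open component, which contains no compactly supported family.
\end{proof}

For $A=2$ on the line, \eqref{group} gives $\Z$, in agreement with \cite{Ga}.
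In the plane the components are indexed by $\Z^2/(1-qA^{-1})\Z^2$, together
with the Chern number of $X$ when $\det A>0$. Thus the two quincunx matrices
behave differently. The space of wavelets is connected for
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, while for
$\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ it has one
component for each integer.

For $A=2I$ in the plane, the Chern number is the only invariant. Explicit
representatives come from the complex Riesz transform, a known way of
modifying wavelets (compare \cite{Le}). Multiply the Fourier transforms of the
tensor product Meyer wavelets by $((\xi_1+i\xi_2)/|\xi_1+i\xi_2|)^m$. The
modified scaling function gives a unit section of $X$ away from $0$, which
winds $m$ times around $0$. So the Chern number is $m$, up to a choice of
orientation. Consequently every dyadic Schwartz wavelet basis of the plane with
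three generators can be deformed to exactly one of these bases. It is a limit
of compactly supported bases exactly when $m=0$.

For $A=2I$ and $n\ge3$, the relation $c_1(X)=c_1(p_*X)=2^{n-2}c_1(X)$ forces
$X$ to be trivial. The homotopy classes of $\theta$ form the group
$K^1(\T^n)$, and changes of trivialization add the elements of
$(2^{n-1}-1)\Lambda^1\Z^n$. The components are therefore indexed by
$$\bigl(\Z/(2^{n-1}-1)\bigr)^n\oplus\Z^{2^{n-1}-n}.$$
The closure of the compactly supported families corresponds to the torsion
subgroup.

Finally, take $n=4$ and $q=2$. The counterexample in \cite[Section 4]{PR1} is
built from a map $V_0:\T^4\to U(2)$ that is not null-homotopic, although
$V_0\oplus1$ is. Use $V_0$ itself as a polyphase matrix. Its determinant is
null-homotopic, so the proof of the corollary shows that $(\C,V_0)$ fails
condition (3). On the other hand, $\ind(\C,V_0)=0$ by \eqref{indf}. So for
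every dilation of $\R^4$ with $|\det A|=2$ there is a band-limited Schwartz
wavelet whose bundle is trivial and whose $K_1$-class is zero, but which is not
a limit in $\cW_1$ of compactly supported wavelets.

\end{document}
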